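# Sharp interface limit of optimal controls for Allen-Cahn variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Allen-Cahn MPEC with double obstacle potential and distributed $L^2$ control in a cube of any dimension $d\ge2$, for smooth targets and well-prepared initial data. Every smooth extremal of the control problem for $V=-H+w$ that has positive second variation is shown to be the limit, at rate $\varepsilon$, of local minimizers of the MPEC. No smallness of the control or of the horizon is assumed. A nonnegative second variation is necessary for the convergence of minimizers on a fixed neighbourhood. For short horizons all global minimizers converge at the same rate to the unique optimal smooth evolution. An example shows that global minimizers need not converge to any smooth evolution for long horizons.

**Key words.** Allen-Cahn variational inequality, MPECs, mean curvature flow, sharp interface limit, second-order conditions, relative energy.

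**AMS subject classification.** 35B25, 35K86, 49J45, 49K20, 53E10

## 1 Introduction

The task of steering an interface that moves by

$$V=-H+w \tag{1.1}$$

was proposed at Oberwolfach in 2007 as a model problem for the control of free boundaries, see [10]. Here $V$ is the normal velocity, $H$ the mean curvature and $w$ the control. Farshbaf-Shaker [10] replaces (1.1) by the forced gradient flow of the double obstacle energy

$$E_\varepsilon(y)=\int_\Omega e\,dx,\qquad e=\frac\varepsilon2|\nabla y|^2+\frac{1-y^2}{2\varepsilon},\qquad |y|\le1,$$

and minimizes

$$J_\varepsilon(y,u)=\frac{\nu_T}2\int_\Omega(y(T)-y_T)^2+\frac{\nu_d}2\int_{\Omega_T}(y-y_d)^2+\frac{\nu_u}{2\varepsilon}\int_{\Omega_T}u^2 . \tag{1.2}$$

This is a mathematical program with equilibrium constraints (MPEC), for which [10] derives first-order conditions at fixed $\varepsilon$. The replacement rests on the expectation that optimal controls of the MPEC approximate optimal controls of (1.1) as $\varepsilon\searrow0$. That expectation is the subject of this paper.

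**Notations and general assumptions.** We write $\Omega_T=(0,T)\times\Omega$, $\|\cdot\|=\|\cdot\|_{L^2(\Omega)}$ and $\mathcal V=L^2(0,T;H^2(\Omega))\cap H^1(\Omega_T)$. The optimal profile is $q(z)=\sin z$ for $|z|\le\pi/2$ and $q(z)=\operatorname{sign}z$ otherwise. Its energy is $\sigma=\pi/2$. Throughout we assume:

**(H)** $\Omega=(0,1)^d$ with $d\ge2$, and $T,\nu_T,\nu_d,\nu_u>0$. The targets $y_d\in C^\infty([0,\infty)\times\overline\Omega)$ and $y_T\in C^\infty(\overline\Omega)$ depend neither on $\varepsilon$ nor on $T$. The set $A_0\Subset\Omega$ is nonempty, open and smooth. The initial state is $q(s_0/\varepsilon)$, where $s_0$ is the signed distance to $\partial A_0$, positive in $A_0$.

A *smooth evolution* $A=(A_t)_{t\in[0,T]}$ is a smooth isotopy of sets $A_t\Subset\Omega$ starting at $A_0$. We put $\Sigma_t=\partial A_t$, $\Sigma=\bigcup_t\{t\}\times\Sigma_t$ and $\chi=2\cdot 1_{A_t}-1$. The signed distance to $\Sigma_t$ is $s$, and $n=\nabla s$ is the inner normal. On $\Sigma_t$ we have $V=\partial_ts$ and $H=-\Delta s$, and the control of $A$ is $w=V+H$. The second fundamental form is $II$, and $\partial_t^\circ$ is the normal time derivative.

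### 1.1 The Allen-Cahn MPEC and its sharp interface counterpart

Problem $(\mathcal P_\varepsilon)$ is to minimize $J_\varepsilon$ over the *feasible pairs*. These are the $(y,u)\in\mathcal V\times L^2(\Omega_T)$ that satisfy the initial condition, the homogeneous Neumann condition and, for some $\mu^\oplus,\mu^\ominus\in L^2(\Omega_T)$,

$$\begin{gathered}\varepsilon\partial_ty-\varepsilon\Delta y-\tfrac1\varepsilon y+\tfrac1\varepsilon(\mu^\oplus-\mu^\ominus)=u,\\ |y|\le1,\quad\mu^\oplus,\mu^\ominus\ge0,\quad\mu^\oplus(y-1)=\mu^\ominus(y+1)=0 .\end{gathered}\tag{1.3}$$

Problem $(\mathcal P_0)$ is to minimize over smooth evolutions

$$J_0(A)=\frac{\nu_T}2\int_\Omega(\chi(T)-y_T)^2+\frac{\nu_d}2\int_{\Omega_T}(\chi-y_d)^2+\frac{\sigma\nu_u}2\int_0^T\!\!\int_{\Sigma_t}w^2 . \tag{1.4}$$

For a small smooth function $h$ on $\Sigma$ with $h(0)=0$, let $A^h$ be the evolution bounded by the outer normal graph of $h$. The variation of $w$ is $Lh=\partial_t^\circ h-\Delta_\Sigma h-|II|^2h$. Hence

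$$\frac d{d\tau}J_0(A^{\tau h})\Big|_{\tau=0}=\sigma\nu_u\Big(\int_0^T\!\!\int_{\Sigma_t}(\mathcal A-f)h+\int_{\Sigma_T}(w-g)h\Big), \tag{1.5}$$

where

$$\mathcal A=-\partial_t^\circ w-\Delta_\Sigma w-|II|^2w-HVw+\tfrac12Hw^2,\qquad f=\frac{2\nu_dy_d}{\sigma\nu_u},\qquad g=\frac{2\nu_Ty_T}{\sigma\nu_u}.$$

We call $A$ an *extremal* if

$$\mathcal A=f\ \text{ on }\Sigma,\qquad w=g\ \text{ on }\Sigma_T . \tag{1.6}$$

Its second variation is $Q(h)=\frac{d^2}{d\tau^2}J_0(A^{\tau h})|_{\tau=0}$. The second-order sufficient condition reads:

**(SSC)** $Q(h)>0$ for every smooth $h\ne0$ with $h(0)=0$.

Let $\mathcal N_r(A)$ be the set of feasible pairs with

$$\|y-\chi\|_{L^1(\Omega_T)}\le r,\qquad\int_0^TE_\varepsilon(y)\,dt\le\sigma\int_0^T|\Sigma_t|\,dt+r . \tag{1.7}$$

These conditions involve only the state and do not restrict the topology of its interface. Feasible pairs for $\varepsilon_j\to0$ are said to *converge to $A$* if they lie in $\mathcal N_{r_j}(A)$ with $r_j\to0$.

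Our main result, Theorem 3, concerns an extremal that satisfies (SSC). There is $r>0$, independent of $\varepsilon$, such that for small $\varepsilon$ every minimizer $(y_\varepsilon,u_\varepsilon)$ of $J_\varepsilon$ on $\mathcal N_r(A)$ is a local minimizer of $(\mathcal P_\varepsilon)$ and

$$\begin{gathered}\sup_t\|y_\varepsilon-\chi\|_{L^1(\Omega)}+\varepsilon^{-1/2}\big\|u_\varepsilon-\hat w\sqrt{1-y_\varepsilon^2}\big\|_{L^2(\Omega_T)}\le C\varepsilon,\\ |J_\varepsilon(y_\varepsilon,u_\varepsilon)-J_0(A)+\varepsilon J_1(A)|\le C\varepsilon^2 .\end{gathered}\tag{1.8}$$

Here $\hat w$ is a smooth extension of $w$, and $J_1(A)=\frac\sigma2\big(\nu_T|\Sigma_T|+\nu_d\int_0^T|\Sigma_t|\,dt\big)$. Theorem 4 shows that $Q\ge0$ is necessary. For short horizons, (1.8) holds for all global minimizers without any second-order assumption (Theorem 5). For long horizons this can fail (Theorem 6).

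Optimality conditions for phase field and obstacle problems at fixed $\varepsilon$ are studied in [4, 6, 7, 8, 10]. Convergence of the double obstacle flow to smooth curvature flow goes back to Chen-Elliott [5] and Nochetto-Paolini-Verdi [22].

For smooth potentials the control cost in (1.2) is the Allen-Cahn action, whose sharp interface form is due to Kohn-Otto-Reznikoff-Vanden-Eijnden [15]. Mugnai-Röger [20, 21] proved compactness and a lower bound for $d\le3$. They rely on the theorem of Röger-Schätzle [24], which Freguglia-Inversi [12] recently extended to all dimensions. Magni-Röger [18] derived the Euler-Lagrange equation of the sharp action. These results do not identify the limit of optimal controls, and we know of no earlier result that does so for (1.2) with $d\ge2$. The static models for our theorem are those of Kohn-Sternberg [16] and Acerbi-Fusco-Morini [1].

The difficulty is that arbitrarily cheap controls create drops and hidden double interfaces. Competitors are therefore not graphs over $\Sigma$. We use the relative energy of Fischer-Laux-Simon [11], which tolerates such competitors. Its estimates lose constants, however, and cannot detect the sign of $Q$.

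The main new tool, Theorem 2, bounds the relative energy by an arbitrarily small multiple of its dissipation and a weak norm, uniformly in $\varepsilon$. It reduces the problem to finitely many modes, which we treat with a family of sharp extremals. The inequality is in the spirit of Otto-Reznikoff [23]. Its proof uses ideas from Allard's regularity theory [2, 3], whose phase field versions appear in [12, 25].

Section 2 expands the cost around a smooth evolution. Section 3 proves the energy-dissipation inequality. Section 4 treats $(\mathcal P_0)$, and Section 5 contains the convergence results.

## 2 Allen-Cahn variational inequality

Every $u\in L^2(\Omega_T)$ has a unique state $y\in\mathcal V$, see [10, Theorem 1]. Put

$$F=-\varepsilon^{1/2}\Delta y-\varepsilon^{-3/2}y\,1_{\{|y|<1\}} .$$

Since $\partial_ty$, $\nabla y$ and $D^2y$ vanish a.e. on $\{|y|=1\}$, (1.3) gives

$$\sqrt\varepsilon\,\partial_ty+F=\varepsilon^{-1/2}u\,1_{\{|y|<1\}} . \tag{2.1}$$

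Conversely, let $y\in\mathcal V$ satisfy $|y|\le1$ and the initial and boundary conditions. Then $y$ is the state for $u=\varepsilon\partial_ty+\sqrt\varepsilon F$, with $\mu^\oplus=1_{\{y=1\}}$ and $\mu^\ominus=1_{\{y=-1\}}$. In particular, for every smooth evolution and small $\varepsilon$ the pair

$$y^A=q(s/\varepsilon),\qquad u^A=(\partial_ts-\Delta s)\,q'(s/\varepsilon) \tag{2.2}$$

is feasible. These pairs converge to $A$, and $J_\varepsilon(y^A,u^A)\to J_0(A)$.

### 2.1 Relative energy

Fix a smooth evolution $A$ and $\rho_0\in(0,\frac14)$ such that $s$ is smooth near $\{|s|\le4\rho_0\}\Subset\Omega$. Constants will depend on $A$ only through $\rho_0$, an upper bound for $T$, and the derivatives of $s$ up to order ten in this tube. A family for which these quantities are uniform is called *bounded*. In the tube we write $\partial_s=n\cdot\nabla$ and $\nabla_\tau=\nabla-n\partial_s$.

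Let $\zeta=\zeta(s)\in[0,1]$ be a smooth cutoff that equals $1$ for $|s|\le\rho_0$ and $0$ for $|s|\ge2\rho_0$. Let $\bar s$ be a smooth nondecreasing odd function of $s$ that equals $s$ for $|s|\le\rho_0$ and is constant for $s\ge2\rho_0$. Define

$$\kappa(s)=(1-s^2)\zeta(s),\qquad\xi=\kappa n,\qquad\hat w=\zeta\,w(t,x-sn).$$

On $\Sigma_t$ we have $\operatorname{div}\xi=-H$ and $\partial_s\operatorname{div}\xi=-|II|^2-2$.

For $y\in H^2(\Omega)$ with $|y|\le1$ and the Neumann condition, set

$$a=\sqrt{(1-y^2)/\varepsilon},\qquad b=\sqrt\varepsilon\nabla y-a\xi,\qquad G=F+a\operatorname{div}\xi,$$

$$\Psi=\int_{-1}^y\sqrt{1-z^2}\,dz,\qquad m=\Psi-\sigma1_{A_t},\qquad\langle\varphi\rangle=\int_\Omega\varphi\,m .$$

Then $\nabla\Psi=a^2\xi+ab$, and

$$\hat e:=e-\xi\cdot\nabla\Psi=\tfrac12|b|^2+\tfrac12(1-|\xi|^2)a^2 \tag{2.3}$$

is comparable to $|b|^2+s^2a^2$. The error functionals are

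$$R=\int_\Omega\hat e,\qquad M=\int_\Omega|\bar s||m|=-\langle\bar s\rangle,\qquad\mathcal E=R+M .$$

Splitting the integral at $|s|=\tau$ and optimizing in $\tau$ gives $\|m\|_{L^1}^2\le CM$.

For compactly supported vector fields $X$,

$$\int_\Omega X\cdot\nabla\Psi=\sigma\int_{\Sigma_t}X\cdot n-\langle\operatorname{div}X\rangle . \tag{2.4}$$

Thus $R=E_\varepsilon(y)-\sigma|\Sigma_t|+\langle\operatorname{div}\xi\rangle$ and $E_\varepsilon(y)\le R+C$. Since $a^2=\xi\cdot\nabla\Psi-a\,\xi\cdot b+O(\hat e)$, we also get

$$\Big|\int_\Omega\varphi a^2-\sigma\int_{\Sigma_t}\varphi\Big|\le C\|\varphi\|_{C^1}(\sqrt{\mathcal E}+\mathcal E). \tag{2.5}$$

We write $\simeq$ for equality up to $O(\mathcal E+\sqrt R\,\|G\|)$. If $\varphi$ is smooth and vanishes on $\Sigma_t$, then $\langle\varphi\rangle\simeq0$. So $\langle\varphi\rangle$ makes sense, up to such an error, for functions given only on $\Sigma_t$.

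**Lemma 1.** *For smooth $\varphi$,*

$$\int_\Omega\varphi a^2\simeq\sigma\int_{\Sigma_t}\varphi+\langle H\varphi-\partial_s\varphi\rangle, \tag{2.6}$$

$$\int_\Omega\varphi aG\simeq\langle2\varphi-\Delta_\Sigma\varphi\rangle . \tag{2.7}$$

**Proof.** The part $(1-\zeta)\varphi$ contributes only errors, so we may assume that $\varphi$ is supported in the tube.

The stress tensor $S=eI-\varepsilon\nabla y\otimes\nabla y$ lies in $W^{1,1}$, and $\operatorname{div}S=F\sqrt\varepsilon\nabla y$. With the discrepancy $\omega=\frac12(\varepsilon|\nabla y|^2-a^2)$,

$$S_{nn}:=n\cdot Sn=\varepsilon|\nabla_\tau y|^2-\omega=-a\,\xi\cdot b+O(\hat e).$$

Moreover $S:D^2s=e\Delta s-b\cdot D^2s\,b$, and

$$e\Delta s+F\sqrt\varepsilon\,\partial_sy=\hat e\Delta s-\kappa'\partial_s\Psi+G\sqrt\varepsilon\,\partial_sy .$$

Testing $\operatorname{div}S$ with $\varphi n$ therefore gives

$$\int_\Omega\Big(\partial_s\varphi\,S_{nn}-\varepsilon\,\partial_sy\,\nabla_\tau y\cdot\nabla\varphi-\varphi\kappa'\partial_s\Psi+\varphi G\sqrt\varepsilon\,\partial_sy\Big)=O\Big(\int_\Omega|\varphi|\hat e\Big). \tag{2.8}$$

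Note that $\sqrt\varepsilon\,\partial_sy=\kappa a+n\cdot b$, that $\sqrt\varepsilon|\nabla_\tau y|\le|b|$, and that $\kappa'=O(|s|)$. If we replace $\varphi$ by $s\varphi$ in (2.8), every term except $\int\varphi S_{nn}$ is an error. Hence $\int\varphi\,a\,\xi\cdot b\simeq0$ for every smooth $\varphi$. It follows that $\int\varphi a^2\simeq\int\varphi\,\xi\cdot\nabla\Psi$, and (2.4) gives (2.6).

Now use (2.8) for $\varphi$ itself. The first term is $\simeq0$ by what we just proved. By (2.4), the second is $\simeq-\int\nabla_\tau\varphi\cdot\nabla\Psi\simeq\langle\Delta_\Sigma\varphi\rangle$. The third equals $\langle\operatorname{div}(\varphi\kappa'n)\rangle\simeq\langle-2\varphi\rangle$. The fourth is $\simeq\int\varphi aG$. This proves (2.7). $\square$

### 2.2 Stability and expansion of the cost

For a feasible pair define

$$U=\varepsilon^{-1/2}u-\hat wa,\qquad D=\int_0^T\|U\|^2dt,\qquad P=\int_0^TR\,dt,$$

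$$\Theta=(P+\varepsilon^2)^{1/2}(D+\varepsilon^2)^{1/2}.$$

The pair (2.2) has $D\le C\varepsilon^2$, because $\partial_ts-\Delta s-\hat w=O(|s|)$.

**Lemma 2.** *For small $\varepsilon$, every feasible pair satisfies*

$$\sup_t\mathcal E+\int_0^T\|G\|^2dt\le C(D+\varepsilon^2),\qquad\sup_tM\le C\Theta . \tag{2.9}$$

**Proof.** Let $v=\hat w+\operatorname{div}\xi$, so that $v=V$ on $\Sigma_t$. By (2.1),

$$\sqrt\varepsilon\,\partial_ty=U1_{\{|y|<1\}}-G+va .$$

On $\Sigma_t$ we have $\partial_t\xi\cdot n=0$ and $\operatorname{div}\partial_t\xi=\Delta_\Sigma V-2V$. The function $R=E_\varepsilon(y)+\int\Psi\operatorname{div}\xi$ is absolutely continuous in time. By (2.7),

$$R'=\int_\Omega G\sqrt\varepsilon\,\partial_ty+\langle\operatorname{div}\partial_t\xi\rangle\simeq\int_\Omega GU-\|G\|^2 .$$

Since $\partial_t\Psi=a\sqrt\varepsilon\,\partial_ty$, every $C^1$ function $\varphi(t,x)$ satisfies

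$$\frac d{dt}\langle\varphi\rangle=\langle\partial_t\varphi\rangle+\int_\Omega\varphi a(U-G)+\int_\Omega\varphi va^2-\sigma\int_{\Sigma_t}\varphi V . \tag{2.10}$$

Take $\varphi=-\bar s$. The first term is $\simeq-\langle V\rangle$, and by (2.6) the last two together are $\simeq\langle V\rangle$. Hence

$$M'\le C\mathcal E+C\sqrt R\,(\|U\|+\|G\|). \tag{2.11}$$

Adding the two estimates gives $\mathcal E'+\frac12\|G\|^2\le C(\mathcal E+\|U\|^2)$. By (H), $\mathcal E(0)\le C\varepsilon^2$. Gronwall's lemma yields the first bound in (2.9), and in particular $P\le C\Theta$. Applied to (2.11), it then yields the second bound. $\square$

**Theorem 1.** *Let $A$ be any smooth evolution, and fix $C^1$ extensions of $\mathcal A-f$ and $w-g$. For small $\varepsilon$ and every feasible pair,*

$$\begin{aligned}J_\varepsilon(y,u)={}&J_0(A)-\varepsilon J_1(A)+\frac{\nu_u}2D\\&+\nu_u\int_0^T\langle\mathcal A-f\rangle\,dt+\nu_u\langle w-g\rangle(T)+O(\Theta+\varepsilon D).\end{aligned}\tag{2.12}$$

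*The error is uniform for bounded families with extensions bounded in $C^1$.*

**Proof.** *Step 1: Control cost.* We have $\frac{u^2}{2\varepsilon}=\frac12U^2+\hat waU+\frac12\hat w^2a^2$. Express $\int\hat waU$ by (2.10) with $\varphi=\hat w$, and apply Lemma 1. On $\Sigma_t$ we have $\partial_s\hat w=0$, $\partial_t\hat w=\partial_t^\circ w$ and $\partial_sv=-|II|^2-2$. Therefore

$$\begin{aligned}\int_\Omega\frac{u^2}{2\varepsilon}\simeq{}&\frac12\|U\|^2+\frac\sigma2\int_{\Sigma_t}w^2+\frac d{dt}\langle\hat w\rangle\\&+\big\langle-\partial_t^\circ w+2w-\Delta_\Sigma w-HVw+w\,\partial_sv+\tfrac12Hw^2\big\rangle .\end{aligned}$$

The last bracket is $\langle\mathcal A\rangle$. By Lemma 2 the time integral of the error is $O(\Theta)$. Also $\langle\hat w\rangle(0)=O(\varepsilon^2)$, because $m(0)$ is an odd function of $s$ supported in $|s|\le\pi\varepsilon/2$.

*Step 2: Tracking terms.* Let $\beta_1(y)=y+1-2\Psi/\sigma$. Then

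$$\tfrac12(y-y_d)^2-\tfrac12(\chi-y_d)^2=-\tfrac\varepsilon2a^2-\tfrac2\sigma y_d\,m-y_d\,\beta_1(y).$$

The function $\beta_1$ is odd and $|\beta_1|\le C(1-y^2)$. Hence $\beta_2(y)=\int_{-1}^y\beta_1(z)(1-z^2)^{-1/2}dz$ obeys the same bound, and

$$\beta_1(y)=\varepsilon\,\xi\cdot\nabla\beta_2(y)+O(\varepsilon a|b|+\varepsilon\hat e).$$

An integration by parts and (2.5) show that the spatial integral of the difference above is

$$-\tfrac{\varepsilon\sigma}2|\Sigma_t|-\tfrac2\sigma\langle y_d\rangle+O(\varepsilon^2+\varepsilon\sqrt{\mathcal E}+\varepsilon\mathcal E).$$

The terminal term is treated in the same way. By (2.9) these errors are $O(\Theta+\varepsilon D)$. $\square$

## 3 An energy-dissipation inequality

In Sections 3.1 and 3.2 time is frozen, and $y\in H^2(\Omega)$ satisfies $|y|\le1$ and the Neumann condition. Where convenient we extend $y$ and $\operatorname{div}\xi$ to a flat torus by even reflection.

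### 3.1 The positive part of the discrepancy

The next lemma is an integral form of Modica's gradient bound [19], written in the distance variable used by Ilmanen [13]. For the quartic potential, a bound $O(\varepsilon)$ on $\int\omega_+$ was obtained in [12]. We need a bound in terms of $G$ instead of $F$.

**Lemma 3.** *There is a function $G_1\ge0$ with*

$$\omega_+\le\varepsilon aG_1,\qquad\|G_1\|^2\le C(\|G\|^2+\varepsilon^2\|a\|^2). \tag{3.1}$$

**Proof.** We work on the torus. For $\ell>1$ put $\theta=\arcsin(y/\ell)$, $p=\varepsilon\nabla\theta$ and $Z=|p|^2-1$. Since $y\in H^2\cap L^\infty$, we have $p\in H^1\cap L^4$. Define $r$ by

$$\varepsilon\operatorname{div}p-Z\tan\theta-\varepsilon\operatorname{div}\xi=\frac r{\cos\theta}. \tag{3.2}$$

Up to a null set, $\{Z>0\}\subset\{|y|<1\}$. On this set

$$\ell r=-\varepsilon^{3/2}G+\varepsilon\big(\sqrt{1-y^2}-\sqrt{\ell^2-y^2}\big)\operatorname{div}\xi .$$

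Let $\Phi(p)=(|p|-1)_+\,p/|p|$. This map is Lipschitz, $0\le D\Phi\le I$, and

$$|\Phi|\le\Phi\cdot p,\qquad\tfrac12Z_+\le\Phi\cdot p\le Z_+ .$$

Multiply (3.2) by $\varepsilon\operatorname{div}X$, where $X=\cos^2\theta\,\Phi(p)\in H^1\cap L^4$, and integrate. In the first term use $\int\operatorname{div}p\operatorname{div}X=\int\nabla p:\nabla X$. In the other two integrate by parts, which is allowed since $Z\tan\theta\in W^{1,4/3}\cap L^2$. The terms $\mp2\varepsilon\sin\theta\cos\theta\,(\nabla p\,p)\cdot\Phi$ cancel, and we obtain

$$\begin{aligned}&\int\Big(\varepsilon^2\cos^2\theta\operatorname{tr}(\nabla p\,D\Phi\,\nabla p)+Z\,\Phi\cdot p\Big)\\&\qquad=\int_{\{Z>0\}}r\big(\varepsilon\cos\theta\operatorname{tr}(D\Phi\nabla p)-2\sin\theta\,\Phi\cdot p\big)-\varepsilon^2\int\cos^2\theta\,\Phi\cdot\nabla\operatorname{div}\xi .\end{aligned}$$

Since $(\operatorname{tr}D\Phi\nabla p)^2\le d\operatorname{tr}(\nabla p\,D\Phi\,\nabla p)$, Young's inequality gives

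$$\int Z_+^2\le C\int_{\{Z>0\}}r^2+C\varepsilon^4\int\cos^4\theta .$$

Let $\ell\searrow1$. On $\{|y|<1\}$ we have $Z\to2\omega/a^2$, so Fatou's lemma gives

$$\int_{\{|y|<1\}}(\omega_+/a^2)^2\le C\varepsilon^3(\|G\|^2+\varepsilon^2\|a\|^2).$$

As $a\le\varepsilon^{-1/2}$, we may take $G_1=\varepsilon^{-3/2}\omega_+/a^2$ on this set and $G_1=0$ elsewhere. $\square$

### 3.2 The inequality at a fixed time

We use Allard's strong constancy lemma [3] in the following form.

> Let $B$ be a Euclidean ball and let $v_j\ge0$ be bounded in $L^1(B)$. Suppose $\nabla v_j=\operatorname{div}X_j+r_j$, where $X_j\to0$ in $L^1(B)$ and $r_j$ is bounded in $L^1(B)$. Then $(v_j)$ is relatively compact in $L^1_{loc}(B)$.

See [9, Section 3] or [12, Lemma 2.5]. The statement above reduces to the latter by a cutoff and mollification.

Let $\|m\|_*=\sup\{\langle\varphi\rangle:\|\varphi\|_{C^1(\overline\Omega)}\le1\}$.

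**Theorem 2.** *Let the reference set range over a bounded family. For every $\eta>0$ there are $\delta_\eta,C_\eta>0$ such that $\varepsilon\le\delta_\eta$ and $R\le\delta_\eta$ imply*

$$R\le\eta\,(\|G\|^2+\mathcal E)+C_\eta(\|m\|_*^2+\varepsilon^2). \tag{3.3}$$

**Proof.** Put $\delta^2=\|G\|^2+\mathcal E$. If the claim fails, there is a sequence, whose index we suppress, with

$$\delta\to0,\qquad\varepsilon+\|m\|_*=o(\delta),\qquad R>\eta\delta^2 .$$

We show that $R=o(\delta^2)$. Along the sequence $E_\varepsilon(y)$ and $\|F\|$ are bounded, and $\|G_1\|\le C\delta$. In this proof $\Sigma$ denotes the reference hypersurface. After passing to a subsequence, these hypersurfaces are parametrized over one manifold with uniformly bounded charts.

*Step 1: The energy away from $\Sigma$.* Let $\mu=e\,dx$ on the torus. We claim that for every fixed $\rho\in(0,\rho_0]$,

$$\mu(\{|s|\ge\rho\})=o(\delta^2). \tag{3.4}$$

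Let $W=\{|s|\ge\rho/2\}$ and $\alpha=(|F|\sqrt\varepsilon|\nabla y|+aG_1)\,dx$. On $W$ we have $e\le C_\rho\hat e$ and $|F|\le|G|+Ca$. Hence $\mu(W)+\alpha(W)\le C_\rho\delta^2$.

Fix $\gamma,\Lambda>0$. Call a point $x$ with $|s(x)|\ge\rho$ *heavy* if $\mu(B_\varepsilon(x))\ge\gamma\varepsilon^{d-1}$, and *light* otherwise.

Apply the divergence theorem to $z\mapsto S(z)(z-x)$ on $B_r=B_r(x)$. Using $\operatorname{tr}S=(d-1)e-\omega$, $S\le eI$ and (3.1), we get

$$\frac d{dr}\big(r^{1-d}\mu(B_r)\big)\ge-r^{1-d}\alpha(B_r)\qquad\text{for a.e. }r\in[\varepsilon,\rho/2].$$

If $x$ is heavy and $\alpha(B_r)\le\Lambda\mu(B_r)$ for all $r$ in this interval, then $\mu(W)\ge\gamma\exp(-\Lambda\rho)(\rho/2)^{d-1}$. This is eventually false. So every heavy point is the centre of a ball $B_r\subset W$ with $\mu(B_r)\le\alpha(B_r)/\Lambda$. By Besicovitch's covering theorem, the heavy points have $\mu$-measure at most $C_\rho\delta^2/\Lambda$.

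At a light point, rescale $B_\varepsilon(x)$ to $B_1$. Then $\Delta y=-y1_{\{|y|<1\}}-F_1$ with $F_1=\varepsilon^{3/2}F$, and

$$I:=\int_{B_1}(|\nabla y|^2+1-y^2)\le2\gamma .$$

By symmetry we may assume that $y$ has nonnegative mean. Put $z=1-y$. Poincaré's inequality gives $|\{y<-\frac12\}|\le CI$, and elsewhere $z\le2(1-y^2)$. Thus $\|z\|_{L^1}+\|z\|_{H^1}^2\le CI$, and Nash's inequality gives $\int_{B_1}z^2\le CI^{1+2/(d+2)}$.

Test the equation with $z$ times a cutoff, and use $zy1_{\{|y|<1\}}\ge z-z^2$. This gives

$$\int_{B_{1/2}}(|\nabla z|^2+z)\le C\int_{B_1}(z^2+F_1^2).$$

In the original variables,

$$\mu(B_{\varepsilon/2}(x))\le C\gamma^{2/(d+2)}\mu(B_\varepsilon(x))+C\varepsilon^2\int_{B_\varepsilon(x)}F^2 .$$

Sum over a maximal $\varepsilon/2$-separated set of light points. Altogether,

$$\mu(\{|s|\ge\rho\})\le C_\rho\delta^2\big(\Lambda^{-1}+\gamma^{2/(d+2)}+\varepsilon^2\big).$$

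This proves (3.4). Since $\hat e\le2e$ and $\rho$ is arbitrary, it follows that $\int|s|\hat e=o(\delta^2)$.

*Step 2: The height.* For $p\in\Sigma$ consider the normal segment $\{p+sn(p):|s|<2\rho_0\}$. Integrals in $ds$ are taken along it. Set

$$m_0(p)=\int\zeta m\,ds,\qquad m_1(p)=-\int\zeta sm\,ds=\int\zeta|s||m|\,ds .$$

Since $|\nabla_\tau\Psi|\le a|b|$, both $m_0/\delta$ and $m_1/\delta^2$ are bounded in $W^{1,1}(\Sigma)$. They are therefore relatively compact in $L^1(\Sigma)$. From $\|m\|_*=o(\delta)$ we get $m_0/\delta\to0$ in $L^1(\Sigma)$.

Fix $K\ge1$. Call a segment *good* if $y$ is $H^2$ on it and $\int(\hat e+|s||m|)\,ds\le K\delta^2$. The remaining base points have measure at most $C/K$.

We have $e-\partial_s\Psi=O(\hat e)$, so $e\le C\hat e$ wherever $\partial_sy<0$. On a good segment, therefore, $\int e\,ds\le C$ and the total decrease of $\Psi$ is $O(K\delta^2)$. Moreover $y$ is negative at some $s<0$ and positive at some $s>0$, so it has a zero $s_*$. For small $\delta$ it follows that $y\ge-\frac12$ for $s>s_*$ and $y\le\frac12$ for $s<s_*$. Hence

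$$m=\sigma(1_{\{s>s_*\}}-1_{\{s>0\}})+O(\varepsilon a^2).$$

As $\int|s|a^2ds\le C\sqrt K\delta$, we get successively

$$s_*^2\le CK\delta^2,\qquad m_0=-\sigma s_*+O(\varepsilon),\qquad m_1\le C(m_0^2+\varepsilon^2+\sqrt K\varepsilon\delta).$$

Since $K$ is arbitrary, $m_1/\delta^2\to0$ in measure, and by compactness in $L^1(\Sigma)$.

An integration by parts gives $|\int\zeta(2s)s^2\partial_s\Psi\,ds|\le Cm_1$. Together with Step 1,

$$\int_\Omega s^2e=o(\delta^2). \tag{3.5}$$

*Step 3: Tilt and discrepancy.* Take $\varphi=s\zeta$ in (2.8). By Steps 1 and 2, $\int\zeta S_{nn}=o(\delta^2)$. By Lemma 3, $\int\omega_+\le C\varepsilon\delta=o(\delta^2)$. Since $S_{nn}=\varepsilon|\nabla_\tau y|^2-\omega$,

$$\int_\Omega\zeta\,(\varepsilon|\nabla_\tau y|^2+|\omega|)=o(\delta^2). \tag{3.6}$$

*Step 4: No concentration.* Define

$$N(p)=\int\zeta\,(e-\partial_s\Psi)\,ds=\frac12\int\zeta\Big(\varepsilon|\nabla_\tau y|^2+(\sqrt\varepsilon\,\partial_sy-a)^2\Big)ds\ge0 .$$

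Then $\|N\|_{L^1(\Sigma)}\le C\delta^2$. Use local normal coordinates $(p_1,\dots,p_{d-1},s)$, with inverse tangential metric $g^{kl}$, and write $y_i=\partial y/\partial p_i$. Differentiating $e$ gives

$$\partial_ie=\partial_k(\varepsilon g^{kl}y_iy_l)+\partial_s(\varepsilon y_i\partial_sy)+\sqrt\varepsilon\,y_i\,(F+\sqrt\varepsilon\,\partial_sy\,\Delta s)+O(\hat e).$$

The last bracket equals $G-\kappa'a+(n\cdot b)\Delta s$, and $\sqrt\varepsilon|y_i|\le C|b|$. So the third term is $O(\hat e+G^2)$.

Integrate against $\zeta\,ds$. We use $\partial_i\int\zeta\,\partial_s\Psi\,ds=-\int\zeta'\partial_i\Psi\,ds$ and the bound $e\le C\hat e$ on $\operatorname{supp}\zeta'$. With (3.6) this gives

$$\nabla N=\operatorname{div}X+r,\qquad\|X\|_{L^1}=o(\delta^2),\qquad\|r\|_{L^1}\le C\delta^2 .$$

By the constancy lemma, $N/\delta^2$ is relatively compact in $L^1(\Sigma)$.

*Step 5: The equation on normal segments.* Let $Y$ be the tangential projection of a coordinate vector, multiplied by $\zeta(s/2)$, and let $z=Y\cdot\nabla y$. Both $z$ and $\nabla z$ vanish a.e. on $\{|y|=1\}$. Hence

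$$\int D^2y:\nabla(zY)=\int\Delta y\operatorname{div}(zY)=\varepsilon^{-2}\int z^2-\varepsilon^{-1/2}\int F\operatorname{div}(zY).$$

Similarly $\int|D^2y|^2=\int(\Delta y)^2=\varepsilon^{-2}\int|\nabla y|^2-\varepsilon^{-1/2}\int F\Delta y$, so that $\varepsilon^3\|D^2y\|^2\le C$. Young's inequality, (3.4) and (3.6) now give

$$\varepsilon^3\|D^2y\,Y\|^2\le C\varepsilon\|z\|^2+C\varepsilon^2=o(\delta^2).$$

Consider $r_1=\varepsilon^2\partial_s^2y+y1_{\{|y|<1\}}$. For $|s|<2\rho_0$ it equals $-\varepsilon^{3/2}F-\varepsilon^2\sum_YY\cdot D^2y\,Y$. Therefore

$$\int_\Sigma\varepsilon^{-1}\!\int r_1^2\,ds\,dp=o(\delta^2). \tag{3.7}$$

Take a good segment on which also $\varepsilon^{-1}\int r_1^2ds\le\delta^2$. By (3.7) this excludes only a further set of measure $o(1)$. The function $\varepsilon^2(\partial_sy)^2+y^2-1$ has derivative $2r_1\partial_sy$. So it has oscillation $O(\delta)$ and mean $O(\varepsilon)$ on the segment. Consequently $1-y^2\le C\delta$ at every zero of $\partial_sy$.

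Let $I$ be a component of $\{\partial_sy<0\}$ on this segment. At one endpoint $\partial_sy=0$, and at the other $\zeta\,\partial_sy=0$. Since $\Psi$ decreases by only $O(K\delta^2)$, we have $|y|\ge\frac12$ on $I$, say $y\ge\frac12$. Multiply $r_1=\varepsilon^2\partial_s^2y+y$ by $\zeta(1-y)/\varepsilon$ and integrate:

$$\int_I\zeta\Big(\varepsilon(\partial_sy)^2+\frac{y(1-y)}\varepsilon\Big)=\int_I\zeta\,\frac{r_1(1-y)}\varepsilon+\varepsilon\int_I\zeta'(1-y)\,\partial_sy .$$

Young's inequality and $e\le C\hat e$ on $I$ give

$$\int_I\zeta\big(\varepsilon(\partial_sy)^2+a^2\big)\le C\int_I(\varepsilon^{-1}r_1^2+\varepsilon\hat e).$$

The case $y\le-\frac12$ is symmetric. Where $\partial_sy\ge0$ we use $(\sqrt\varepsilon\,\partial_sy-a)^2\le|\varepsilon(\partial_sy)^2-a^2|$. Thus, on the segments considered,

$$N\le C\int\Big(\zeta\varepsilon|\nabla_\tau y|^2+\zeta|\omega|+\varepsilon^{-1}r_1^2+\varepsilon\hat e\Big)ds .$$

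The right-hand side has integral $o(\delta^2)$ over $\Sigma$. Since $K$ is arbitrary, $N/\delta^2\to0$ in measure, and by Step 4 in $L^1(\Sigma)$. Finally,

$$R\le C\int_\Sigma N+C\int_\Omega s^2e=o(\delta^2),$$

which is the desired contradiction. $\square$

### 3.3 Reduction to finitely many modes

Fix a smooth evolution $A$. Choose $\varphi_1,\varphi_2,\ldots\in C^\infty([0,T]\times\overline\Omega)$ whose restrictions to $\Sigma$ are linearly independent and span a dense subspace of $C(\Sigma)$. We call $A^h$ *$\delta$-close* to $A$ if $\|h\|_{C^{12}}\le\delta$. For small $\delta$ these evolutions form a bounded family.

**Lemma 4.** *For every $\eta>0$ there are $k\in\mathbb N$ and $\delta_0,C>0$ with the following property. Let $\tilde A$ be $\delta_0$-close to $A$, let $\varepsilon\le\delta_0$, and let $(y,u)$ be feasible. Form $P$, $D$ and $\langle\cdot\rangle$ with respect to $\tilde A$. If $P\le\delta_0$ and $\int_0^T\langle\varphi_i\rangle\,dt=0$ for all $i\le k$, then*

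$$P\le\eta D+C\varepsilon^2 .$$

**Proof.** Otherwise there is a sequence indexed by $j$ with $\tilde A\to A$, $\varepsilon\to0$ and $P\to0$, whose first $j$ moments vanish, and for which $P>\eta D+j\varepsilon^2$. Put $\delta^2=D+\varepsilon^2$. Then $\delta\to0$. By Lemma 2, $P\le C\delta^2$, and so $\varepsilon=o(\delta)$.

The functions $m(t)/\delta$ are bounded in $L^1(\Omega)$. By (2.10), (2.5) and (2.9), they are uniformly $\frac12$-Hölder continuous in $t$ with respect to $\|\cdot\|_*$. By the Arzelà-Ascoli theorem, a subsequence converges in this norm, uniformly in $t$, to measures $m_\infty(t)$.

Since $M\le C\delta^2$, the measure $m_\infty(t)$ is supported on $\Sigma_t$. Also $\int_0^T\int\varphi_i\,dm_\infty\,dt=0$ for every $i$. Hence $m_\infty=0$, which means $\sup_t\|m\|_*=o(\delta)$.

By (2.9), $\sup_tR\to0$. So we may integrate (3.3) in time, with an arbitrarily small parameter in place of $\eta$. Using (2.9) again, we find $P=o(\delta^2)$. This contradicts $P>\eta D+j\varepsilon^2$. $\square$

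## 4 Sharp interface optimal control problem

We use the parabolic Schauder theory [17] on closed manifolds. The parabolic Hölder spaces are denoted by $\mathcal C^{l+\alpha}=C^{l+\alpha,(l+\alpha)/2}$, with $0<\alpha<1$.

### 4.1 Existence of extremals

**Lemma 5.** *There is $T_1>0$ such that an extremal exists for every $T\le T_1$. These extremals can be chosen to form a bounded family.*

**Proof.** Write $\Sigma_t$ as the normal graph of $h$ over $\Sigma_0$, and regard $w$ as a function on $[0,T]\times\Sigma_0$. After eliminating $\partial_th$ from the second equation, (1.1) and (1.6) become

$$\partial_th=a^{ij}(p,h,\nabla h)\nabla^2_{ij}h+b(p,h,\nabla h,w),\qquad h(0)=0,$$

$$-\partial_tw=\tilde a^{ij}(p,h,\nabla h)\nabla^2_{ij}w+b^i\nabla_iw+b^0,\qquad w(T)=g(p-h(T)n).$$

Here $b^i$ and $b^0$ are smooth functions of $(t,p,h,\nabla h,\nabla^2h,w)$. Both leading matrices are uniformly positive while $h$ is small in $C^1$.

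Take $\bar w$ in the ball of radius $K$ in $\mathcal C^\alpha$, and insert it for $w$ in $b$, $b^i$ and $b^0$. For $T\le T(K)$ the first equation has a solution that is small in $C^1(\Sigma_0)$ and bounded by $C(K)$ in $\mathcal C^{2+\alpha}$. The second equation is then linear, and its solution $w$ is also bounded by $C(K)$ in $\mathcal C^{2+\alpha}$.

The terminal datum is bounded in $C^\alpha(\Sigma_0)$ by some $K_0$ independent of $K$. Hence $\|w\|_{\mathcal C^\alpha}\le K_0+C(K)\sqrt T$. For $K=K_0+1$ and small $T$, the map $\bar w\mapsto w$ is a compact continuous self-map of the ball. Schauder's theorem gives a fixed point.

Differentiating the two equations alternately in space bounds all spatial derivatives, uniformly in $T$. The equations then bound the time derivatives. $\square$

### 4.2 Differentiability with respect to the target

**Lemma 6.** *Let $A$ be an extremal satisfying (SSC), and let $k\in\mathbb N$. For $\lambda$ near $0\in\mathbb R^k$ there are smooth evolutions $A(\lambda)$, with $A(0)=A$, that satisfy (1.6) with $f+\sum_i\lambda_i\varphi_i$ in place of $f$. Their graph functions depend smoothly on $\lambda$ in $C^{12}$. Moreover:*

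1. *The map $\lambda\mapsto\big(\int_0^T\int_{A_t(\lambda)}\varphi_i\big)_{i\le k}$ is a local diffeomorphism at $0$.*
2. *There is $c>0$ with $J_0(A(\lambda))\ge J_0(A)+c|\lambda|^2$.*

**Proof.** Treat the graph function $h$, with $h(0)=0$, and the control $w$ as independent unknowns in $\mathcal C^{l+2+\alpha}(\Sigma)$, where $l=24$. The map

$$(h,w)\mapsto\big(V+H-w,\ \mathcal A-f,\ (w-g)|_{t=T}\big),$$

evaluated on the graph, is smooth with values in $\mathcal C^{l+\alpha}\times\mathcal C^{l+\alpha}\times C^{l+2+\alpha}(\Sigma_T)$. Its derivative at $A$ has the form

$$(h,z)\mapsto\big(Lh-z,\ L'z+Bh,\ z(T)-\beta h(T)\big).$$

Here $L'$ is backward parabolic, $B$ has parabolic order at most two, and $\beta$ is smooth.

Without the term $-z$ in the first component this operator is invertible: one solves for $h$ and then for $z$. The omitted term is compact. So the derivative is Fredholm of index zero.

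Differentiate the first variation along $A^{\tau h}$ and use (1.6). For smooth $h$ and $z=Lh$ this gives

$$Q(h)=\sigma\nu_u\Big(\int_0^T\!\!\int_{\Sigma_t}(L'z+Bh)h+\int_{\Sigma_T}(z-\beta h)h\Big). \tag{4.1}$$

An element of the kernel is smooth by bootstrapping and has $Q(h)=0$. By (SSC) the kernel is trivial. The implicit function theorem gives $A(\lambda)$, which is again smooth by bootstrapping.

Let $h_\lambda$ be the derivative at $0$ of the graph function in the direction $\lambda$. If $\lambda\ne0$, then $h_\lambda\neq0$, because $\sum\lambda_i\varphi_i$ does not vanish identically on $\Sigma$. By (4.1),

$$\sigma\nu_u\int_0^T\!\!\int_{\Sigma_t}\sum_i\lambda_i\varphi_i\,h_\lambda=Q(h_\lambda)>0 .$$

So the Jacobian of the map in 1. is positive definite. Assertion 2. follows from $J_0(A(\lambda))=J_0(A)+\frac12Q(h_\lambda)+O(|\lambda|^3)$. $\square$

## 5 Convergence of optimal controls

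We now prove the main result.

**Theorem 3.** *Assume (H), and let $A$ be a smooth extremal satisfying (SSC). There are $r,c,C,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Every $(y,u)\in\mathcal N_r(A)$ satisfies*

$$J_\varepsilon(y,u)\ge J_0(A)-\varepsilon J_1(A)+\frac c\varepsilon\big\|u-\hat w\sqrt{1-y^2}\big\|_{L^2(\Omega_T)}^2-C\varepsilon^2 . \tag{5.1}$$

*The minimum of $J_\varepsilon$ on $\mathcal N_r(A)$ is attained. Every minimizer satisfies (1.8) and is a local minimizer of $(\mathcal P_\varepsilon)$ with respect to the $L^2(\Omega_T)$ norm of the control.*

**Proof.** *Step 1: Choice of a reference evolution.* Let $C_1$ be a constant for the error in (2.12). We take it valid for all evolutions sufficiently close to $A$, and for all extensions of $C^1$ norm at most one. Choose $\eta$ with $C_1\sqrt\eta\le\nu_u/8$. Take $k$ and $\delta_0$ from Lemma 4, and then $A(\lambda)$ from Lemma 6.

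Let $(y,u)\in\mathcal N_r(A)$. Since $|m|\le|y-\chi|$, for small $r$ there is $\lambda$ with $|\lambda|\le Cr$ and

$$\sigma\int_0^T\!\!\int_{A_t(\lambda)}\varphi_i=\int_{\Omega_T}\varphi_i\Psi,\qquad i\le k . \tag{5.2}$$

Denote by $P_\lambda$ and $D_\lambda$ the functionals formed with $A(\lambda)$. The formula for $R$ after (2.4) and the bounds (1.7) give $P_\lambda\le Cr$. For small $r$, Lemma 4 therefore applies, and

$$P_\lambda\le\eta D_\lambda+C\varepsilon^2 .$$

*Step 2: Quadratic growth.* Apply Theorem 1 to $A(\lambda)$, with the extensions $\sum\lambda_i\varphi_i$ and $0$. For small $r$ their norms are at most one. Both linear terms in (2.12) vanish, the first because of (5.2). By the choice of $\eta$ and Young's inequality,

$$J_\varepsilon(y,u)\ge J_0(A(\lambda))-\varepsilon J_1(A(\lambda))+\frac{\nu_u}4D_\lambda-C\varepsilon^2$$

for small $\varepsilon$. By Lemma 6,

$$J_0(A(\lambda))-\varepsilon J_1(A(\lambda))\ge J_0(A)-\varepsilon J_1(A)+c|\lambda|^2-C\varepsilon|\lambda| .$$

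The extended controls of $A$ and $A(\lambda)$ differ by at most $C|\lambda|$, and $\int_{\Omega_T}a^2\le C$. Hence $D\le2D_\lambda+C|\lambda|^2$, and (5.1) follows.

*Step 3: Minimizers.* The set $\mathcal N_r(A)$ contains the pair (2.2). Along a minimizing sequence the controls are bounded in $L^2(\Omega_T)$. By the a priori estimates of [10, Section 2], the states are bounded in $\mathcal V$ and the multipliers in $L^2(\Omega_T)$. So (1.3) and (1.7) pass to the weak limit, and the minimum is attained.

The pair (2.2) has $D\le C\varepsilon^2$. By Lemma 2 and Theorem 1, its cost is at most $J_0(A)-\varepsilon J_1(A)+C\varepsilon^2$. With (5.1), this gives the expansion of the value and $D\le C\varepsilon^2$ for every minimizer. Lemma 2 gives $\sup_t\mathcal E\le C\varepsilon^2$. Since $|y-\chi|\le C|m|+C\varepsilon a^2$, we obtain (1.8).

In particular, every minimizer lies in $\mathcal N_{C\varepsilon}(A)$. The control-to-state map is Lipschitz from $L^2(\Omega_T)$ to $L^2(0,T;H^1(\Omega))$ for fixed $\varepsilon$, as one sees by testing the difference of two equations (1.3) with the difference of the states. Hence all nearby controls yield pairs in $\mathcal N_r(A)$, and the minimizer is a local minimizer of $(\mathcal P_\varepsilon)$. $\square$

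The second-order condition can be weakened at most to $Q\ge0$.

**Theorem 4.** *Assume (H). Let feasible pairs $(y_j,u_j)$, for $\varepsilon_j\to0$, converge to a smooth evolution $A$. Then*

$$\liminf_jJ_{\varepsilon_j}(y_j,u_j)\ge J_0(A).$$

*If in addition they minimize $J_{\varepsilon_j}$ on $\mathcal N_r(A)$ for a fixed $r>0$, then $A$ is an extremal and $Q\ge0$.*

**Proof.** We may assume that the costs are bounded. Then $D$ is bounded. Convergence to $A$ gives $P\to0$, so $\Theta\to0$ and, by (2.9), $\sup_t\|m\|_{L^1}\to0$. The lower bound now follows from (2.12).

For small $h$, the pairs (2.2) built from $A^h$ eventually lie in $\mathcal N_r(A)$. Minimality therefore gives $J_0(A)\le J_0(A^h)$. The first and second-order conditions follow. $\square$

**Remark 1.** (a) Replacing $y_d$ by $y_d+\tau\bar s$ leaves (1.6) unchanged and adds $2\tau\nu_d\int_0^T\int_{\Sigma_t}h^2$ to $Q(h)$. So every smooth local minimizer of $(\mathcal P_0)$ satisfies (SSC) after an arbitrarily small change of the target.

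(b) The adjoint state of [10] is $p_\varepsilon=\nu_uu_\varepsilon/\varepsilon$. For the minimizers in Theorem 3, the bounds on $D$ and $R$ give $u_\varepsilon/\varepsilon-\hat w\,\xi\cdot\nabla y_\varepsilon\to0$ in $L^2(\Omega_T)$. Hence $p_\varepsilon$ converges in distributions to the surface measure on $\Sigma_t$ with density $2\nu_uw$, and $w$ solves the sharp adjoint equation (1.6).

(c) We do not claim that the minimizers at fixed $\varepsilon$ are unique, or that the energy condition in (1.7) can be dropped.

### 5.1 Global minimizers for short horizons

**Theorem 5.** *Assume (H). There is $T_0>0$, depending on $A_0$, the targets and the weights, with the following property. For $T\le T_0$, problem $(\mathcal P_0)$ has a unique minimizer $A$. For small $\varepsilon$, inequality (5.1) holds for all feasible pairs, and every global minimizer of $(\mathcal P_\varepsilon)$ satisfies (1.8).*

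**Proof.** Let $A$ be the extremal of Lemma 5. The constants in Lemma 2 and Theorem 1 are uniform for $T\le T_1$. By (2.9), every feasible pair has $P\le CT(D+\varepsilon^2)$, and so

$$\Theta\le C\sqrt T\,(D+\varepsilon^2)+\varepsilon(D+\varepsilon^2)^{1/2}.$$

For small $T$ and $\varepsilon$, (2.12) gives (5.1) for all feasible pairs. Global minimizers exist and satisfy (1.8), as in Step 3 above.

Now apply (5.1) and (2.9) to the pairs (2.2) of another smooth evolution $\tilde A$, and let $\varepsilon\searrow0$. We obtain

$$J_0(\tilde A)\ge J_0(A)+c\sup_t|\tilde A_t\triangle A_t|^2 .$$

Thus $A$ is the unique minimizer. $\square$

### 5.2 Global minimizers for long horizons

The restriction on $T$ in Theorem 5 cannot be removed. The construction below combines the nucleation of double interfaces from [15] with tapered laminates of the kind used by Kohn-Müller [14].

**Theorem 6.** *Assume (H). Let $A_0$ be a ball, and let $y_d$ be independent of time with $0$ as a regular value. Suppose that $B=\{y_d>0\}$ satisfies $\emptyset\ne B\Subset\Omega$. Put $j_*=\frac{\nu_d}2\int_\Omega(1-|y_d|)^2$. There are $c,C>0$ such that, for large $T$,*

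$$\limsup_{\varepsilon\searrow0}\,\min(\mathcal P_\varepsilon)\le j_*T+CT^{5/7},\qquad\inf(\mathcal P_0)\ge(j_*+c)T-C .$$

*Hence for large $T$ no sequence of global minimizers converges to a smooth evolution in the sense of Section 1.1.*

**Proof.** *Step 1: Lower bound.* For a smooth evolution,

$$\int_0^T\!\!\int_{\Sigma_t}w^2=\int_0^T\!\!\int_{\Sigma_t}(V^2+H^2)+2|\Sigma_T|-2|\Sigma_0| . \tag{5.3}$$

The identity $(d-1)|\Sigma_t|=-\int_{\Sigma_t}H\,x\cdot n$ and the isoperimetric inequality give $\frac{\sigma\nu_u}2\int_{\Sigma_t}H^2\ge c_1|A_t|$ with $c_1>0$. The tracking cost at time $t$ is $j_*+2\nu_d\int_{A_t\triangle B}|y_d|$. The lower bound follows with $c=\int_B\min(c_1,2\nu_dy_d)$.

*Step 2: Laminates.* Let $k=\lceil T^{5/7}\rceil$, $\ell=T^{-1/7}$ and $z_i=(i-\frac12)/k$ for $i=1,\dots,k$. Choose a smooth $\phi$ with values in $[0,1]$ that vanishes outside $B$ and equals one at all points of $B$ at distance at least $\ell$ from $\partial B$. We can arrange $|\nabla\phi|\le C/\ell$ and $|D^2\phi|\le C/\ell^2$.

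For $\tau\in[0,1]$ and $x=(x',x_d)$ consider the union of the sets

$$|x_d-z_i|<2\varepsilon+\tau\Big(\frac1{2k}-4\varepsilon\Big)\phi(x',z_i).$$

Let $y^\tau$ be the profile $q(\cdot/\varepsilon)$ of the signed distance to the bounding sheets. The sheets have slope $O(1/(k\ell))$ and vertical distance at least $4\varepsilon$. For large $T$ and small $\varepsilon$ their transition layers are therefore disjoint, and $y^\tau$ satisfies the Neumann condition.

The curvature of the sheets is $O(1/(k\ell^2))$, and it is nonzero on a total area $O(k\ell)$. So $\int H^2\le C/(k\ell^3)$ over all sheets.

*Step 3: The competitor.* We prescribe the state and take $u=\varepsilon\partial_ty+\sqrt\varepsilon F$.

First shrink the initial profile radially, with radius $\varrho'=-(d-1)/\varrho$, until $\varrho=2\varepsilon$. Here $|u|\le C/\varrho$ on a layer of volume $C\varepsilon\varrho^{d-1}$. The duration and the cost are $O(1)$.

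Next interpolate linearly to $y^0$ in time $\varepsilon^2$. During this stage $|u|\le C/\varepsilon$, and $u$ vanishes outside a set of volume $Ck\varepsilon$. The cost is $O(k)$.

Then let $\tau$ run from $0$ to $1$ in unit time, at cost $O(1)$, and keep $y^1$ until time $T$. As $\varepsilon\searrow0$, the phase of $y^1$ differs from $B$ only within distance $C\ell$ of $\partial B$, where $|y_d|\le C\ell$. The running cost is therefore at most $j_*+C\ell^2+C/(k\ell^3)+o(1)$.

The total cost is at most

$$j_*T+C\Big(1+k+T\ell^2+\frac T{k\ell^3}\Big)+o(1)\le j_*T+CT^{5/7}.$$

The last assertion of the theorem follows from Theorem 4. $\square$

**Remark 2.** Theorems 3 and 6 can apply to the same data. Let $A_t\equiv A_0$ be a ball, so that $w=H$. Take $y_d=c_d+\tau\bar s$ and $y_T=c_T+\tau\bar s$, with the constants $c_d,c_T$ determined by (1.6). In (5.3), the second variation of the term $V^2$ is nonnegative. Those of $\int_{\Sigma_t}H^2$ and of $|\Sigma_t|$ are bounded below by $-C\int_{\Sigma_t}h^2$. So for a large fixed $\tau$, (SSC) holds for every $T$, and $\{y_d>0\}$ is a concentric ball.

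Holding the ball with the control $w=H$ is then the limit of local minimizers of the MPEC for every horizon. For long horizons these local minimizers are not global.
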